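# OMITTED COVARIATES AND TIME-DEPENDENT COVARIATE EFFECTS: IDENTIFICATION BEFORE AND AFTER A CHANGE OF SIGN

Claude

*Autonomous unpublished manuscript*

When covariates are omitted from a Cox model with time-dependent coefficients, each individual has a random baseline hazard of unknown shape. We ask whether one failure time per individual still determines the absolutely continuous coefficient $\beta(t)$ of a recorded covariate that is independent of this baseline and has infinite support. If the baseline is positive and its integral $A$ has finite mean, then $\beta$ is determined for as long as it has not taken both signs. Once it has, a single omitted covariate can make any two continuations indistinguishable. The restriction $Ee^{\kappa A}<\infty$ restores identification on the whole interval if $\kappa>1$, but not if $\kappa<1$. For uniformly Lipschitz $\beta$ with values in a given compact interval, baselines bounded away from zero and infinity, and a covariate density and probability of complete follow-up bounded below, uniformly consistent estimation is possible. If that interval excludes zero, minus the logarithm of the minimax risk has exact order $(\log n\log\log n/\log\log\log n)^{1/2}$. Otherwise the risk is at least a negative power of $\log n$.

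*Key words and phrases.* Cox regression model, time-dependent coefficient, frailty process, crossing hazards, identifiability, minimax rate.

## 1. The model.

Zucker and Karr (1990) studied the Cox model with unknown functions of time in place of the regression coefficients. With one scalar covariate $z$ singled out from the others $\mathbf x$, their hazard function is

$$\lambda(t|z,\mathbf x)=\lambda_0(t)\exp[\beta(t)z+\boldsymbol\gamma(t)^{\mathsf T}\mathbf x],\qquad 0\le t\le 1.\tag{1.1}$$

Their theory, like later work such as Tian, Zucker and Wei (2005), takes every covariate to be recorded. Suppose instead that $Z$ is a randomized dose and that $\mathbf X$ is not recorded, its dimension and distribution being unknown. Is $\beta$ still determined by the distribution of the data?

In the additive model with which Zucker and Karr contrast (1.1), omitting an independent covariate changes only the baseline [Aalen (1989)]. In the ordinary Cox model it multiplies the baseline by a random constant, a frailty. In (1.1) it gives each individual a baseline *function* $\Xi(t)=\lambda_0(t)\exp[\boldsymbol\gamma(t)^{\mathsf T}\mathbf X]$. We therefore study the model

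$$\lambda(t|z,\Xi)=\Xi(t)e^{\beta(t)z},\tag{1.2}$$

where $\Xi$ is an unobserved positive process of unknown law, independent of $Z$. The observable hazard of the failure time $T^0$ is

$$\lambda(t|z)=e^{\beta(t)z}E[\Xi(t)\,|\,T^0\ge t,Z=z].\tag{1.3}$$

The second factor describes selection among survivors. It is the reason that a changing hazard ratio need not reflect a changing effect on individuals; see Hernán (2010), Martinussen, Vansteelandt and Andersen (2020) and, for identified sets in related problems, Liu (2026).

The closest identification results restrict the form of $\Xi$. Elbers and Ridder (1982) and Heckman and Singer (1984) treat $\Xi(t)=U\lambda_0(t)$ with a covariate effect that is constant in time. McCall (1996) keeps this form of $\Xi$ and lets $\beta$ vary. He shows that a binary covariate does not suffice for identification and that an unbounded one does. Gjessing, Aalen and Hjort (2003) and Botosaru (2020) consider time-dependent heterogeneity built from Lévy processes. Here the covariate is bounded and the dependence structure of $\Xi$ is arbitrary.

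The answer turns on the sign of $\beta$. Under the assumptions of Section 2, chiefly that $Z$ has infinite support and that $A=\int_0^1\Xi(t)\,dt$ has finite mean, we prove the following.

1. The function $\beta$ is identified for as long as it has not taken both signs.
2. After it has done so, any two continuations can give the same data, even within (1.1) with one omitted covariate.
3. In the class with $Ee^{\kappa A}<\infty$, all of $\beta$ is identified if $\kappa>1$, and this fails if $\kappa<1$.

Thus boundedness of the covariates, which appears in Zucker and Karr (1990) as a regularity condition, is enough to keep $\beta$ identified however many covariates independent of $Z$ are omitted. Doubly exponential tails are not enough.

The paper is arranged as follows. Section 2 contains assumptions and preliminaries, and Sections 3, 4 and 5 prove the three assertions above. Sections 6 and 7 bound the minimax risk from above and below when $\Xi$ is bounded away from zero and infinity. The risk tends to zero, but more slowly than every power of $n$. Section 8 treats several recorded covariates and lists what remains open.

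## 2. Notation, assumptions and preliminaries.

The data are $n$ independent copies of $(T,D,Z)$, observed over the time interval $[0,1]$, where $T=\min\{T^0,V\}$, $D=1(T=T^0)$ and $V$ is a censoring time. Except where stated otherwise, we assume the following.

**ASSUMPTION A.** The function $\beta$ is absolutely continuous on $[0,1]$.

**ASSUMPTION B.** The process $\Xi$ is jointly measurable, strictly positive and independent of $Z$, and $EA<\infty$.

**ASSUMPTION C.** The support of $Z$ is an infinite subset of $[0,1]$. Given $Z$, the times $T^0$ and $V$ are independent, and $P\{V\ge1|Z\}>0$.

A pair $(\beta,\Xi)$ satisfying Assumptions A and B is called a *structure*. For a structure, put

$$W_t(z)=\exp\Big[-\int_0^t\Xi(s)e^{\beta(s)z}ds\Big],\qquad S(t|z)=EW_t(z),$$

$$F_t(z)=E[\Xi(t)W_t(z)],\qquad f(t|z)=e^{\beta(t)z}F_t(z).$$

These formulas make sense for every real $z$, and Fubini's theorem gives

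$$1-S(t|z)=\int_0^tf(s|z)\,ds.\tag{2.1}$$

Quantities belonging to a second structure carry a tilde. Two structures are *equivalent* if $S(t|z)=\tilde S(t|z)$ for all $t\in[0,1]$ and all $z$ in the support of $Z$. For a given law of $(Z,V)$, this says exactly that they generate the same distribution of the data.

**LEMMA 1.** *If two structures are equivalent, then $S(t|z)=\tilde S(t|z)$ for all $t$ and all real $z$. Moreover, for almost every $t$,*

$$e^{\beta(t)z}F_t(z)=e^{\tilde\beta(t)z}\tilde F_t(z)\qquad\text{for all real }z.\tag{2.2}$$

PROOF. Let $\beta^*>0$ bound $|\beta|$ and $|\tilde\beta|$. In the strip $|\operatorname{Im}z|<\pi/(2\beta^*)$ we have $\operatorname{Re}e^{\beta(s)z}>0$, so that $|W_t(z)|\le1$. Hence $S(t|\cdot)$ is holomorphic there, and so is $\tilde S(t|\cdot)$. The support of $Z$ has a limit point, which gives the first assertion.

By (2.1), for almost every $t$, (2.2) holds for all rational $z$. It extends to real $z$ by dominated convergence whenever $E\Xi(t)$ and $E\tilde\Xi(t)$ are finite, which is the case almost everywhere. □

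The finite mean in Assumption B cannot simply be dropped, since a positive stable frailty turns one Cox model into another with a different coefficient [Hougaard (1986)]. Infinite support is also needed, even for positive $\beta$ and bounded $\Xi$.

**PROPOSITION 1.** *Suppose that the support of $Z$ is a finite set $\{z_1,\dots,z_J\}$. Let $0<t_0<1$ and let $\beta>0$ on $[0,t_0]$. If $\tilde\beta$ equals $\beta$ on $[0,t_0]$ and $\|\tilde\beta-\beta\|_\infty$ is small enough, there are equivalent structures $(\beta,\Xi)$ and $(\tilde\beta,\tilde\Xi)$ whose baselines take values in $[1/2,2]$.*

PROOF. Take $J$ equally likely latent classes and distinct numbers $u_1,\dots,u_J\in[1,2]$. In class $i$ let $\Xi=\tilde\Xi=u_i$ on $[0,t_0]$. After $t_0$ let $\Xi=1$ and $\tilde\Xi=\xi_i(t)$, with $\xi_i$ to be chosen. The numbers $\Lambda_j=\int_0^{t_0}e^{\beta(s)z_j}ds$ are distinct, so the generalized Vandermonde matrix $Q_{ji}(t_0)=e^{-u_i\Lambda_j}$ is nonsingular. For $t\ge t_0$ consider the differential equation

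$$Q_{ji}'=-\xi_ie^{\tilde\beta z_j}Q_{ji},\qquad \xi=Q^{-1}v,\qquad v_j(t)=Jf(t|z_j)e^{-\tilde\beta(t)z_j}.$$

When $\tilde\beta=\beta$, it has a solution with $\xi_i\equiv1$. For this solution $Q(t)$ is $Q(t_0)$ with its rows rescaled, and so is nonsingular on $[t_0,1]$. By continuous dependence, for $\tilde\beta$ uniformly close to $\beta$ there is a solution on $[t_0,1]$ with all $\xi_i\in[1/2,2]$. Now $Q_{ji}(t)$ is the survival probability of class $i$ at $z_j$ in the second structure. Therefore $\tilde f(t|z_j)=J^{-1}e^{\tilde\beta(t)z_j}(Q\xi)_j=f(t|z_j)$. □

## 3. Identification before a change of sign.

If $\beta\ge0$, the selection factor in (1.3) stays between positive constants as $z\to-\infty$, and the effect of $z$ can be read off there. Identification from extreme covariate values underlies McCall's (1996) result, and analytic continuation is a standard device in the frailty literature. Lemma 1 lets us combine the two without observing extreme values.

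**THEOREM 1.** *Let $(\beta,\Xi)$ be a structure with $\beta\ge0$ on $[0,t_0]$, or with $\beta\le0$ on $[0,t_0]$, where $0<t_0\le1$. Then every equivalent structure has $\tilde\beta=\beta$ on $[0,t_0]$.*

PROOF. Suppose that $\beta\ge0$. Then $S(t_0|z)\ge S(t_0|0)>0$ for all $z\le0$. If $\tilde\beta$ were negative somewhere in $[0,t_0]$, positivity of $\tilde\Xi$ would give $\tilde W_{t_0}(z)\to0$, and hence $\tilde S(t_0|z)\to0$, as $z\to-\infty$. This contradicts Lemma 1, so $\tilde\beta\ge0$ on $[0,t_0]$.

For almost every $t\le t_0$ and all $z\le0$ we now have

$$0<F_t(0)\le F_t(z)\le E\Xi(t)<\infty,$$

and likewise for $\tilde F_t$. By (2.2),

$$\beta(t)=\lim_{z\to-\infty}z^{-1}\log f(t|z)=\tilde\beta(t).$$

Continuity extends the equality to every $t\le t_0$. If $\beta\le0$, let $z\to+\infty$ instead. □

**COROLLARY 1.** *Equivalent structures satisfy $\beta(0)=\tilde\beta(0)$.*

PROOF. If the two values are not both zero, Theorem 1 applies to one of the structures for small $t_0$. □

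## 4. Nonidentification after a change of sign.

Let $\lambda_0$ be positive and integrable, and suppose that $\beta$ takes both signs on $[0,t_0]$, where $t_0<1$. Put

$$G(u)=\exp\Big[-\int_0^{t_0}\lambda_0(s)e^{\beta(s)u}ds\Big].$$

Since both signs occur, $G(u)\le\exp(-ce^{c|u|})$ for some $c>0$. In particular $G$ is integrable, which is never so when $\beta$ has one sign. The idea is to let $G$ serve both as a survival probability and as the density of the omitted covariate. The population surviving to $t_0$ then has a reflection symmetry.

**THEOREM 2.** *Let $\beta$ and $\tilde\beta$ be any absolutely continuous functions that agree on $[0,t_0]$ and take both signs there. Let $X$ have density proportional to $G(-x)$, and define*

$$\gamma=\tilde\gamma=\beta\quad\text{on }[0,t_0],\qquad \gamma=-\tilde\gamma=\beta-\tilde\beta\quad\text{on }(t_0,1].$$

*Then the hazards*

$$\lambda_0(t)e^{\beta(t)z+\gamma(t)X}\qquad\text{and}\qquad\lambda_0(t)e^{\tilde\beta(t)z+\tilde\gamma(t)X}$$

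*give the same $S(t|z)$ for all $t\in[0,1]$ and all real $z$. All moments of $A$ and $\tilde A$ are finite.*

PROOF. The bound on $G$ gives $Ee^{sX}<\infty$ for all real $s$, which proves the last assertion. The two hazards coincide up to $t_0$. For $t>t_0$,

$$S(t|z)=\frac1{\int G}\int G(-x)G(z+x)\exp\Big[-\int_{t_0}^t\lambda_0e^{\beta z+(\beta-\tilde\beta)x}ds\Big]dx.$$

Substitute $x=-z-x'$. The product $G(-x)G(z+x)$ becomes $G(z+x')G(-x')$, while

$$\beta z+(\beta-\tilde\beta)x=\tilde\beta z+(\tilde\beta-\beta)x'.$$

The resulting integral is $\tilde S(t|z)$. □

REMARK. The two models share $\lambda_0$ and the distribution of $X$, which is log-concave with doubly exponential tails. Knowing both would therefore not help. The coefficients $\gamma$ and $\tilde\gamma$ jump at $t_0$ unless $\beta(t_0)=0$. They are infinitely differentiable if $\beta$ and $\tilde\beta$ are infinitely differentiable and vanish near $t_0$.

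## 5. Identification under an exponential moment.

After a change of sign, selection is strong at both ends of the real $z$-axis. An exponential moment allows us to use the imaginary axis instead. There $F_t$ is the Fourier transform of a signed measure, and (2.2) says that two such measures are translates of each other. Comparing their atoms shows that the translation is zero.

**THEOREM 3.** (a) *If two equivalent structures satisfy $Ee^{\kappa A}<\infty$ and $Ee^{\kappa\tilde A}<\infty$ for some $\kappa>1$, then $\beta=\tilde\beta$ on $[0,1]$.*

(b) *There are equivalent structures with $\beta\ne\tilde\beta$ for which both moments are finite for every $\kappa<1$. They can be taken of the form* (1.1), *with $\lambda_0\equiv1$, one omitted covariate and infinitely differentiable coefficients.*

PROOF. (a) With $\beta^*$ as in Lemma 1, choose $\varepsilon>0$ such that $\kappa'=e^{\beta^*\varepsilon}<\kappa$. In the strip $|\operatorname{Re}z|<\varepsilon$ we have $|W_t(z)|\le e^{\kappa'A}$, and

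$$\int_0^1E[\Xi(t)e^{\kappa'A}]\,dt=E[Ae^{\kappa'A}]<\infty.$$

Thus, for almost every $t$, both $F_t$ and $\tilde F_t$ are holomorphic in this strip, and (2.2) holds throughout it. Fix such a $t$.

Let $\nu_t$ be the image under $\beta$ of the random measure $\Xi(s)\,ds$ on $[0,t]$. Expanding the exponential gives

$$F_t(iy)=\int e^{iuy}m_t(du),\qquad m_t=E\Big[\Xi(t)\sum_{k=0}^\infty\frac{(-1)^k}{k!}\nu_t^{*k}\Big].$$

Here $m_t$ is a signed measure of total variation at most $E[\Xi(t)e^A]$. By (2.2) and uniqueness of Fourier transforms, $\tilde m_t$ is the translate of $m_t$ by $\Delta(t)=\beta(t)-\tilde\beta(t)$.

Only countably many values are taken by $\beta$ or $\tilde\beta$ on a set of positive Lebesgue measure. Let $\Gamma$ be the additive group they generate, with $\Gamma=\{0\}$ if there are none. This group is countable, nonrandom and independent of $t$. The restriction of $\nu_t$ to the complement of $\Gamma$ is atomless, and a convolution with an atomless factor is atomless. Hence $\nu_t^{*k}$ has no atoms outside $\Gamma$, and $\nu_t^{*k}(\Gamma)=\nu_t(\Gamma)^k$. It follows that $m_t$ has no atoms outside $\Gamma$ and that

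$$m_t(\Gamma)=E[\Xi(t)e^{-\nu_t(\Gamma)}]>0.$$

So $m_t$ has an atom at some $u\in\Gamma$. Then $\tilde m_t$ has an atom at $u+\Delta(t)$, which by the same reasoning must lie in $\Gamma$.

We conclude that $\Delta(t)\in\Gamma$ for almost every $t$. The derivative of an absolutely continuous function vanishes almost everywhere on each level set. Since $\Gamma$ is countable, $\Delta'=0$ almost everywhere, and $\Delta$ is constant. By Corollary 1, the constant is zero.

(b) Apply Theorem 2 with $t_0=1/2$ and $\lambda_0\equiv1$. Take $\beta$ smooth and supported in $(0,1/2)$, with maximum $1$ and with $\beta(1/2-t)=-\beta(t)$ for $t\le1/2$. Let $\tilde\beta-\beta$ be a smooth bump of height $1/2$ supported in $(1/2,1)$. Then $g=-\log G$ is even, and $g(x)\ge ce^{3|x|/4}$ for some $c>0$. The density of $X$ is proportional to $e^{-g}$, and both $A$ and $\tilde A$ are at most $g(X)+e^{|X|/2}$. The stated moments are therefore finite for $\kappa<1$. □

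In (1.1), if $\mathbf X$ and $\boldsymbol\gamma$ are bounded and $\lambda_0$ is positive and integrable, then $A$ is bounded. Part (a) thus identifies $\beta$ within the class of all such models with $\mathbf X$ independent of $Z$.

## 6. Consistency of a minimum distance estimator.

Fix numbers $b<B$ and $M\ge2$. Let $\mathscr C$ be the class of structures with

$$b\le\beta(t)\le B,\qquad|\beta(s)-\beta(t)|\le M|s-t|,\qquad M^{-1}\le\Xi(t)\le M$$

for all $s$ and $t$. The process $\Xi$ is otherwise arbitrary. In this section and the next, the law of $(Z,V)$ is fixed and satisfies a further condition.

**ASSUMPTION D.** The covariate $Z$ has a density on $[0,1]$. This density and $P\{V\ge1|Z=z\}$ are bounded away from zero.

Define

$$r_n=\inf_{\hat\beta}\sup_{\mathscr C}E\|\hat\beta-\beta\|_\infty,\qquad \ell_n=\Big(\frac{\log n\,\log\log n}{\log\log\log n}\Big)^{1/2}.$$

Let $\omega(\varepsilon)$ be the supremum of $\|\beta-\tilde\beta\|_\infty$ over pairs in $\mathscr C$ with $\|S-\tilde S\|_\infty\le\varepsilon$, the latter norm being taken over $[0,1]^2$. From now on $n$ is large, and $c$ and $C$ are positive constants that depend neither on $n$ nor on the structure.

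**LEMMA 2.** $r_n\le\omega(n^{-1/8})+Cn^{-1/8}$.

PROOF. Divide the covariate range into $J=\lceil n^{1/4}\rceil$ equal intervals. For $z$ in such an interval $I$, let $\hat\Lambda(t|z)$ be the Nelson–Aalen estimator based on the individuals with $Z_i\in I$ [cf. McKeague and Utikal (1990)]. Let $Y_I$ be the number of them at risk at time $1$. This is binomial with mean at least $cn/J$.

The hazard (1.3) is bounded and Lipschitz in $z\in[0,1]$, uniformly over $\mathscr C$. The compensator of $\hat\Lambda(t|z)$ therefore differs from $-\log S(t|z)$ by at most $C/J+C\,1(Y_I=0)$. By Doob's inequality, the expected squared supremum of the martingale part is at most

$$CE[1/\max(1,Y_I)]\le CJ/n,$$

and $P\{Y_I=0\}$ obeys the same bound. Summing over the intervals, we find that $\hat S=e^{-\hat\Lambda}$ satisfies

$$E\|\hat S-S\|_\infty^2\le C(J^{-2}+J^2/n)\le Cn^{-1/2}.$$

Choose a sequence in $\mathscr C$ whose survival functions are uniformly dense among those of $\mathscr C$. Let $\hat\beta$ be the coefficient of the first member whose distance from $\hat S$ is within $1/n$ of the infimum. The survival function of that member is within $2\|\hat S-S\|_\infty+1/n$ of $S$. This exceeds $n^{-1/8}$ with probability at most $Cn^{-1/8}$, and the loss is always at most $B-b$. □

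**PROPOSITION 2.** (a) $\omega(\varepsilon)\to0$ *as* $\varepsilon\to0$.

(b) *If $b\ge0$ or $B\le0$, then $\omega(n^{-1/8})\le C/\ell_n$.*

(c) *If $b>0$ or $B<0$, then $\omega(n^{-1/8})\le e^{-c\ell_n}$.*

PROOF. (a) The permitted coefficients form a compact subset of $C[0,1]$. So do the permitted paths of $A(t)=\int_0^t\Xi$, namely the functions starting at zero with slopes in $[M^{-1},M]$. On the product of these sets, $\int_0^te^{\beta z}dA$ is continuous. Every sequence in $\mathscr C$ thus has a subsequence along which $\beta$ converges uniformly, $A(\cdot)$ converges in law and $S$ converges pointwise, the limits belonging to a member of $\mathscr C$. If (a) failed, we would obtain two equivalent members of $\mathscr C$ with different coefficients, contrary to Theorem 3(a).

(b), (c) Replacing $z$ by $1-z$ changes the sign of $\beta$ and enlarges $M$, so we may suppose that $b\ge0$. Put $N=\frac18\log n$ and $a=(\log N)/(4B)$. Consider a pair with $\|S-\tilde S\|_\infty\le e^{-N}$. For each $t$ the function $d_t(z)=S(t|z)-\tilde S(t|z)$ is entire, and

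$$|d_t(z)|\le2\exp(MN^{1/4})\qquad\text{for }\operatorname{Re}z\le a.$$

We use the two-constants theorem [Ransford (1995), Section 4.3]. It states that a holomorphic function bounded by $C_1$ on a domain, and by $C_0\le C_1$ on a part of the boundary having harmonic measure $h$, is bounded by $C_0^hC_1^{1-h}$. Taking for $h$ the harmonic measure of $[0,1]$ in $\{\operatorname{Re}z<a\}\setminus[0,1]$, we get

$$\log|d_t(z)|\le-Nh(z)+MN^{1/4}+1.\tag{6.1}$$

For $a\ge3$, comparison with the domain $\{|z|<3\}\setminus[0,1]$ shows that $h\ge c_0$ on $|z|=2$, for an absolute constant $c_0>0$. The function $\log|(2a-z)/z|$ is harmonic in $\{\operatorname{Re}z<a,\ |z|>2\}$. It vanishes on $\operatorname{Re}z=a$ and at infinity, and it is at most $\log(a+1)$ on $|z|=2$. By the maximum principle,

$$h(-x)\ge\frac{c_0\log(1+2a/x)}{\log(a+1)}\ge\frac{c_0a}{x\log(a+1)},\qquad x\ge2a.$$

Now $aN/\log(a+1)$ has exact order $\ell_n^2$, and $N^{1/4}=o(\ell_n)$. Hence, if $R=\tau\ell_n$ with $\tau>0$ a small enough constant, (6.1) gives

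$$|d_t(-x)|\le e^{-4BR},\qquad 0\le t\le1,\quad x\in\{R,R+1\}.\tag{6.2}$$

Fix $t$ and an interval $I\subset[0,1]$ of length $e^{-BR}$ containing $t$. Let $\bar F(x)$ be the average of $F_s(-x)$ over $s\in I$, so that $e^{-M}/M\le\bar F(x)\le M$. By the Lipschitz condition, the average of $f(s|-x)$ over $I$ is

$$e^{-\beta(t)x}\bar F(x)[1+O(Re^{-BR})],$$

which is at least $ce^{-BR}$. By (2.1) and (6.2), these averages for the two structures differ by at most $2e^{-3BR}$. Taking logarithms,

$$[\beta(t)-\tilde\beta(t)]\,x=\log\bar F(x)-\log\bar{\tilde F}(x)+O(Re^{-BR}),\qquad x\in\{R,R+1\}.\tag{6.3}$$

The right side is bounded, which proves (b).

If $b>0$, then $W_s(-x)=1+O(e^{-bR})$ for both values of $x$. Thus $\log\bar F(R+1)-\log\bar F(R)=O(e^{-bR})$, and likewise for the second structure. Subtracting the two instances of (6.3) gives $|\beta(t)-\tilde\beta(t)|\le Ce^{-bR}$, which proves (c). □

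## 7. Lower bounds and the minimax rate.

The idea of the lower bound is as follows. We arrange that selection before a time $t_0$ shifts a latent normal variable $Y$ by almost exactly $\delta z$ among the survivors. If $Y$ enters the log hazard after $t_0$, this shift imitates a change in $\beta$. The attainable size of $\delta$ is governed by the cost of approximating the function $z$ by polynomials in the exponentials $e^{\beta(s)z}$, $s\le t_0$.

All estimates below hold for $-1\le z\le1$. By the symmetry $(\beta,z)\mapsto(-\beta,-z)$, we may therefore assume that $B>0$.

**LEMMA 3.** *Let $u_*>0$ be fixed and let $a=a_n>0$ have exact order $\log\log n$. There is a real continuous function $\psi$ on $[u_*,\infty)$ such that*

$$|\psi(u)|\le e^{C\ell_n-au},\qquad\sup_{-1\le z\le1}\Big|\int_{u_*}^\infty\psi(u)e^{uz}du-z\Big|=o(n^{-2}).$$

PROOF. The map $w=z/(2a-z)$ takes $\{\operatorname{Re}z<a\}$ onto the unit disk, with $z=2aw/(1+w)$ and $1+w=2a/(2a-z)$. Expand

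$$ze^{-u_*z}(1+w)^{-2}=\sum_{j\ge0}c_jw^j.$$

Let $q=\lceil3\log n/\log a\rceil$ and $\rho=(a/q)^{1/2}$. Then $\rho\to0$, and $(aq)^{1/2}$ has exact order $\ell_n$. On $|w|=1-\rho$ we have $|1+w|\ge\rho$ and $|z|\le2(aq)^{1/2}$. Cauchy's estimate gives

$$|c_j|\le e^{C\ell_n}(1-\rho)^{-j}.$$

Since $(1-\rho)^{-q}\le\exp[2(aq)^{1/2}]$, it follows that $\sum_{j\le q}|c_j|\le e^{C\ell_n}$.

Put $g(z)=(1+w)^2\sum_{j\le q}c_jw^j$. For $-1\le z\le1$ we have $|w|/(1-\rho)\le1/a$, and so

$$|e^{u_*z}g(z)-z|\le e^{C\ell_n}a^{-q}=o(n^{-2}).$$

The function $g$ is a real polynomial in $(2a-z)^{-1}$ without constant term. Hence $g(z)=\int_0^\infty\psi_0(u)e^{uz}du$ for $\operatorname{Re}z<2a$, where $\psi_0$ is a polynomial times $e^{-2au}$. At $z=a+iy$ we have $|w|=1$ and $|1+w|^2=4a^2/(a^2+y^2)$. Fourier inversion along this line gives

$$|\psi_0(u)|e^{au}\le2a\sum_{j\le q}|c_j|.$$

Take $\psi(u)=\psi_0(u-u_*)$. □

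Fix $t_1\in(0,1]$ and put $t_0=t_1/2$ and $u_0=\max(b,0)$. Choose $u_1\in(u_0,B)$ with $u_1-u_0\le Mt_0$. Let $K=\lceil\log n\rceil$, and let $p_0,\dots,p_K$ be the orthonormal Legendre polynomials on $[u_0,u_1]$. On that interval $|p_j|\le CK^{1/2}$ and $|p_j'|\le CK^{5/2}$. Define $\mu(z)\in\mathbf R^{K+1}$ by

$$\mu_j(z)=K^{-3}\int_{u_0}^{u_1}p_j(u)e^{uz}du.$$

By Bessel's inequality, its Euclidean norm satisfies $|\mu(z)|\le1$. For a polynomial $P=\sum c_\alpha x^\alpha$ in any number of variables, put

$$\|P\|_*=\sum|c_\alpha|(4K)^{|\alpha|}.$$

This norm is submultiplicative.

**LEMMA 4.** *There is a polynomial $P$ of degree at most $K$ such that*

$$\sup_{-1\le z\le1}|P(\mu(z))-z|\le n^{-2},$$

*with $\|P\|_*\le K^8$ if $u_0=0$, and $\|P\|_*\le e^{C\ell_n}$ if $u_0>0$.*

PROOF. For $u\in[u_0,u_1]$ let $L_u(x)=K^3\sum_jp_j(u)x_j$. Then $\|L_u\|_*\le K^6$ and $\|\partial_uL_u\|_*\le K^8$. As a function of $u$, $L_u(\mu(z))$ is the Legendre projection of $e^{uz}$. The projection reproduces the Taylor polynomial of degree $K$, and as a map from $C[u_0,u_1]$ to $C^1[u_0,u_1]$ it has norm at most $CK^4$. Consequently

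$$|L_u(\mu(z))-e^{uz}|+|\partial_uL_u(\mu(z))-ze^{uz}|\le C^K/K!.\tag{7.1}$$

The right side tends to zero faster than every power of $n$. If $u_0=0$, take $P=\partial_uL_u$ at $u=0$.

If $u_0>0$, put $k(u)=\lfloor u/u_0\rfloor$. There is a constant $u_*\ge u_0$ such that $u/k(u)\in[u_0,u_1]$ for $u\ge u_*$. Apply Lemma 3 with $a=2+(6/u_0)\log K$, and set

$$P=\int_{u_*}^{Ku_0}\psi(u)\,(L_{u/k(u)})^{k(u)}\,du.$$

This has degree at most $K$, and

$$\|P\|_*\le e^{C\ell_n}\int_0^\infty e^{-au}K^{6u/u_0}du\le e^{C\ell_n}.$$

By (7.1), $P(\mu(z))$ differs from $\int_{u_*}^{Ku_0}\psi(u)e^{uz}du$ by at most $e^{C\ell_n}C^K/K!$. The integral over $u>Ku_0$ is at most $e^{C\ell_n}K^{-6K}$ in absolute value. Both quantities are $o(n^{-2})$. □

**PROPOSITION 3.** *With $P$ as in Lemma 4, every estimator satisfies*

$$\sup_{\mathscr C}E|\hat\beta(t_1)-\beta(t_1)|\ge\frac{c}{K^2\|P\|_*}.$$

PROOF. We construct two latent distributions, form two structures from them, and compare the resulting laws of the data.

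(i) Put $\delta=1/(16K\|P\|_*)$. Since $\|P\|_*\ge|P(\mu(1))|\ge1/2$, we have $\delta\to0$. The polynomial

$$Q(x,y)=\sum_{r=1}^K\frac{[\delta yP(x)]^r}{r!}$$

has $\|Q\|_*\le e^{1/4}-1<1/2$ and degree at most $K^2$ in each variable. Obtain $H(x,y)$ from $Q$ by replacing, in every monomial, the $k$th power of each variable by the monic Hermite polynomial $\mathrm{He}_k$ of that variable.

If $\zeta$ is standard normal, then

$$\mathrm{He}_k(x)=E(x+i\zeta)^k,\qquad E\,\mathrm{He}_k(m+\zeta)=m^k.\tag{7.2}$$

The second identity is the familiar device for unbiased estimation of polynomials in a normal mean, used for example by Cai and Low (2011). The first, together with $(E|\zeta|^k)^{1/k}\le k^{1/2}$, gives $|\mathrm{He}_k(x)|\le(|x|+k^{1/2})^k$. It follows that $|H|\le1/2$ on the box $\mathscr B=[-K,K]^{K+2}$.

It follows also that $\mathrm{He}_k(m+\zeta)$ has $L^2$ norm at most $(4K)^k$ when $|m|\le1$ and $k\le K^2$. Thus $H$ has $L^2$ norm at most $1/2$ under any normal law with identity covariance and mean of length at most $1$. Under any such law, the Cauchy–Schwarz inequality gives

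$$E[(1+|H|)1_{\mathscr B^c}]\le CK^{1/2}e^{-(K-1)^2/4}=o(n^{-2}).\tag{7.3}$$

Write $\phi$ for the standard normal density in any dimension. Let $\Pi$ and $\tilde\Pi$ be the probability laws on $\mathscr B$ with densities proportional to $\phi(x)\phi(y)[1+H(x,y)]$ and $\phi(x)\phi(y)$, respectively. Every monomial of $Q$ contains $y$, so

$$\int H(x,y)\phi(y)\,dy=0.\tag{7.4}$$

By (7.3) and (7.4), both normalizing constants are $1+o(n^{-2})$.

(ii) Let $\beta$ rise linearly from $u_0$ to $u_1$ on $[0,t_0]$ and then stay constant. Put $\eta(t)=(t-t_0)_+/(2K)$ and $\tilde\beta=\beta+\delta\eta$. For $(X,Y)\in\mathscr B$, define the baseline to be

$$1-K^{-3}\beta'(t)\sum_jX_jp_j(\beta(t))\quad\text{for }t<t_0,\qquad e^{\eta(t)Y}\quad\text{for }t\ge t_0.$$

The first expression is $1+O(K^{-1/2})$, and $|\eta Y|\le1/2$, so the baseline lies in $[1/2,2]$. Pair $\beta$ with $(X,Y)\sim\Pi$, and $\tilde\beta$ with $(X,Y)\sim\tilde\Pi$. Both structures belong to $\mathscr C$.

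(iii) Fix $z$. Before $t_0$ the hazard is the same function of $X$ in both structures. By (7.3) and (7.4), the two laws of $X$ differ by $o(n^{-2})$ in total variation. So do the two laws of $T^0$ restricted to $[0,t_0]$.

Given $X=x$, the probability of surviving to $t_0$ is $\exp[-\int_0^{t_0}e^{\beta z}ds+x^{\mathsf T}\mu(z)]$. Its product with $\phi(x)$ is $\pi_z\phi(x-\mu(z))$, for a constant $\pi_z\le e^{1/2}$. By (7.2) and (7.3), up to $o(n^{-2})$ in total variation, the measure $P\{T^0>t_0,Y\in dy\,|\,Z=z\}$ has density

$$\pi_z\phi(y)\sum_{r=0}^K\frac{\theta^r}{r!}\mathrm{He}_r(y),\qquad\theta=\delta P(\mu(z)),\tag{7.5}$$

in the first structure, and density $\pi_z\phi(y)$ in the second.

The full series in (7.5) gives $\pi_z\phi(y-\theta)$. Since $|\theta|\le1/16$ and $\int|\mathrm{He}_r|\phi\le(r!)^{1/2}$, the omitted terms have $L^1$ norm $O(16^{-K})=o(n^{-2})$. Also $|\theta-\delta z|\le n^{-2}$ by Lemma 4. Thus (7.5) is within $O(n^{-2})$ of $\pi_z\phi(y-\delta z)$ in $L^1$.

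After $t_0$ the hazard is $\exp[\beta(t)z+\eta(t)Y']$, where $Y'=Y$ in the first structure and $Y'=Y+\delta z$ in the second. We have just shown that the two distributions of $Y'$ on the event $\{T^0>t_0\}$ differ by $O(n^{-2})$. Hence the two laws of $(T,D,Z)$ differ by $O(n^{-2})$ in total variation, and those of the whole sample by $O(n^{-1})$. Since $\tilde\beta(t_1)-\beta(t_1)=\delta t_1/(4K)$, Le Cam's two-point bound completes the proof. □

Lemmas 2 and 4 and Propositions 2 and 3 together give the main result on estimation.

**THEOREM 4.** *Under Assumptions* A–D, *the minimax risk $r_n$ over $\mathscr C$ tends to zero. Moreover, for all large $n$:*

(a) *If $0\notin[b,B]$, then*

$$e^{-C\ell_n}\le r_n\le e^{-c\ell_n}.$$

(b) *If $0\in[b,B]$, then $r_n\ge c(\log n)^{-10}$. If zero is an endpoint of $[b,B]$, then also $r_n\le C/\ell_n$.*

*The same bounds hold for estimation of $\beta(t_1)$ at any fixed $t_1\in(0,1]$, with constants depending on $t_1$.*

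The rate in (a) is faster than every power of $\log n$ and slower than every power of $n$. So the polynomial rates available when all covariates are recorded are lost, and a further loss occurs when the effect is allowed to reach zero. The estimator of Lemma 2 does not use the law of $(Z,V)$, while the lower bounds hold even when that law is known.

## 8. Remarks on extensions.

*Several recorded covariates.* Let the hazard be $\Xi(t)\exp[\boldsymbol\beta(t)^{\mathsf T}\mathbf z]$, and suppose that the support of $\mathbf Z$ contains an open subset of $\mathbf R^p$. Restriction to a line $\mathbf z_0+x\mathbf v$ gives a scalar structure with coefficient $\mathbf v^{\mathsf T}\boldsymbol\beta$. Lemma 1, applied to lines through an interior point, shows that equivalent structures have the same survival function on all of $\mathbf R^p$. Restriction to the coordinate axes then extends Theorem 3(a).

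The sign condition becomes a condition on the convex hull $\mathscr H$ of $\boldsymbol\beta([0,t_0])$.

1. If $0\notin\mathscr H$, then $\mathbf v^{\mathsf T}\boldsymbol\beta>0$ on $[0,t_0]$ for an open set of directions $\mathbf v$. By Theorem 1, $\boldsymbol\beta$ is identified on $[0,t_0]$ under the finite mean condition alone. This can happen even though every component changes sign.
2. If $0$ is interior to $\mathscr H$, then $\max_{s\le t_0}\mathbf v^{\mathsf T}\boldsymbol\beta(s)$ has a positive lower bound over unit vectors $\mathbf v$. By uniform continuity, the $p$-variate version of $G$ is again at most $\exp(-ce^{c|\mathbf u|})$. Theorem 2 then holds with $p$ omitted covariates and the same proof.

*The reference value.* Shifting the covariate shows that $A$ in Theorem 3(a) may be replaced by the individual cumulative hazard at any fixed real $z_0$, the same for both structures. The condition then reads $E[W_1(z_0)^{-\kappa}]<\infty$. It asks that the reciprocal of the individual survival probability have a moment of order greater than one.

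*Open points.* Theorem 3 does not decide the case $\kappa=1$. Theorem 4(a) gives the order of $\log r_n$ but not its constant, and Theorem 4(b) does not give the exact rate. When $b<0<B$, we have proved uniform consistency and a logarithmic lower bound, but no explicit upper rate.
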